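# Hardness of Online Portfolio Selection with Percentage Fees on Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the running time needed to compete with the best constant rebalanced portfolio over $n$ assets and $T$ rounds when each trade multiplies wealth by $1-\frac C2\|\Delta\mathbf x\|_1$, where $\Delta\mathbf x$ is the change in portfolio weights. Brown and Zhang showed that this fee makes the objective non-concave, and their algorithms for general costs need exponential time or an optimization oracle. We prove that the difficulty is inherent. For every fixed rational $C\in(0,\frac1{10}]$ and every $\beta>0$, no polynomial-time algorithm has expected regret $\mathrm{poly}(n)\,T^{1-\beta}$ unless NP = RP, even if all returns lie within $3C$ of 1. For bounded returns we give a nearly matching algorithm. It attains average regret $\varepsilon$ in time $n^{O(1/\varepsilon)}$, and regret $O(T\log n/\log T)$ in polynomial time when $T\ge n$. The powers of $1/\varepsilon$ and of $\log n/\log T$ in these bounds are optimal unless 3-SAT with $m$ clauses has a randomized $2^{O(m^\alpha)}$-time algorithm for some $\alpha<1$. The lower bounds concern this cost formula. We do not claim them for models in which fees are paid out of the individual trades.

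## 1 Introduction

Without transaction costs, an investor can match the best constant rebalanced portfolio up to regret $O(n\log T)$ [Cover, 1991], and can do so in polynomial time [Kalai and Vempala, 2002]. With costs, much less is known about computation. Brown and Zhang [n.d.] treat adversarial cost functions using either a grid of exponential size or an oracle for non-convex optimization. In their Section 5.4 they show that even a fixed percentage fee on turnover destroys concavity, and they suggest that this obstructs efficient sublinear regret. Non-concavity does not prove such a claim, and neither would hardness of finding the best portfolio offline. The investor is not confined to the comparator class. Under fees, she can often outgrow every constant rebalanced portfolio simply by trading less.

In this paper, we determine how far the running times of Brown and Zhang can be improved for this fee. We construct a random market in which the freedom to trade arbitrarily is almost worthless, and whose optimal growth rate encodes a constraint satisfaction problem. An investor with small regret in this market solves that problem. We then give an algorithm showing that the resulting lower bound is close to tight.

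### 1.1 Our Contributions

The lower bounds hold for any fixed rational fee $C\in(0,\frac1{10}]$, returns in $[1-3C,1+3C]$, randomized algorithms, and an oblivious adversary.

**NP-hardness.** Regret $\mathrm{poly}(n)T^{1-\beta}$ is unattainable in polynomial time unless NP = RP. Under that assumption, no algorithm for a class of costs containing this fee has the $O(\sqrt T)$ guarantee of Brown and Zhang in polynomial time without an oracle.

**Near-exponential time.** Under the randomized weak exponential time hypothesis (Assumption 1), such regret is unattainable even in time $2^{O(n^\alpha)}\mathrm{poly}(T)$, for every $\alpha<1$.

**The tradeoff between time and regret.** For bounded returns and $C\le\frac12$, we attain average regret $\varepsilon$ in time $n^{O(1/\varepsilon)}$. Under Assumption 1, the exponent cannot be lowered to $O(\varepsilon^{-\alpha})$ for any $\alpha<1$. Time $f(\varepsilon)\,\mathrm{poly}(n)$ would give a randomized fixed-parameter algorithm for Clique. In polynomial time our algorithm has regret $O(T\log n/\log T)$ for $T\ge n$. So efficient sublinear regret is possible, but only barely.

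### 1.2 Related Work

**Portfolios with transaction costs.** Blum and Kalai [1997] extended Cover's guarantee to commissions, without a polynomial-time implementation. The sampler of Kalai and Vempala [2002] relies on log-concavity and does not cover commissions. The efficient methods of Das et al. [2013] and Vittori et al. [2020] use the distance between consecutive target portfolios as a proxy for the fee. We know of no earlier computational lower bound on regret under the fee studied here. Assos et al. [2026] prove computational lower bounds for a different problem, tracking a switching comparator with exp-concave losses.

**Cost conventions.** We use the formula from Section 5.4 of Brown and Zhang. It is common in the online literature; see Uziel and El-Yaniv [2016, Section 2.1]. It deducts the fee from all holdings pro rata. Another convention defines post-trade wealth implicitly, so that fees are paid out of the trades themselves [Li and Hoi, 2012, Section 2.1]. Our lower bound uses the pro rata deduction in an essential way.

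**Techniques.** The vector $\mathbf p$ in Section 3 plays the role of a shadow price [Cvitanić and Karatzas, 1996]. The quadratic form we encode is a weighted version of that of Motzkin and Straus [1965], applied to the conflict graph of Feige et al. [1996]. Enumerating sparse portfolios follows Maurey's sampling argument, as used by Barman [2015], and parallels the approximation scheme of Bomze and de Klerk [2002] for quadratics on the simplex. The new ingredients are a market in which all strategies can be bounded round by round, and concave minorants that handle the kinks of the fee with error $1/k$ rather than $1/\sqrt k$.

**Complexity hypotheses.** The exponential time hypothesis was reported to be refuted in 2026, and we do not use it. Its weak form, which only excludes saving a fixed power in the exponent, is not known to be affected [MIT Hardness Group, 2026, Kundu et al., 2026]. We use a randomized version of the weak form.

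### 1.3 Notation

We write $\Delta(n)$ for the simplex, $\|\cdot\|$ for the $\ell_1$ norm, $\otimes$ for the entrywise product, and $(z)_+=\max(z,0)$. Logarithms are natural and $n\ge2$.

## 2 Setting

In round $t$ the investor chooses $\mathbf x_t\in\Delta(n)$ and then sees returns $\mathbf r_t\in\mathbb R^n_{>0}$. Her weights drift to $\tilde{\mathbf x}_t=\mathbf r_t\otimes\mathbf x_t/(\mathbf r_t^\top\mathbf x_t)$. Her costs and final wealth are

$$c_t=\frac C2\|\mathbf x_t-\tilde{\mathbf x}_{t-1}\|,\qquad W_T=\prod_{t=1}^T(\mathbf r_t^\top\mathbf x_t)(1-c_t).\tag{1}$$

The convention for the first cost $c_1\in[0,C]$ does not matter. Let $W_T(\mathbf x)$ be the wealth obtained by playing $\mathbf x$ in every round. An algorithm has regret at most $B$ if

$$\max_{\mathbf x\in\Delta(n)}\log W_T(\mathbf x)-\mathbb E\log W_T\le B$$

for every admissible return sequence fixed in advance.

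Running time is the total over all rounds. The lower bounds are for randomized Turing machines. The upper bound counts arithmetic operations, exponentials and logarithms at unit cost. A *regret scheme* is an algorithm which, given $n$ and $\varepsilon\in(0,1)$, chooses a horizon $T\ge1/\varepsilon$ and has regret at most $\varepsilon T$.

**Assumption 1 (Randomized Weak ETH).** *For no $\alpha<1$ does a bounded-error randomized algorithm decide 3-SAT on $m$ clauses in time $2^{O(m^\alpha)}$.*

## 3 A Market Encoding Constraint Satisfaction

Throughout Sections 3 and 4, fix a rational $C\in(0,\frac1{10}]$ and put

$$\gamma=\frac C2,\qquad\rho=4\gamma,\qquad\kappa=\frac{\gamma}{1-\gamma\rho},\qquad\nu=\frac\kappa2 .$$

### 3.1 Bounding Every Trade

The following inequality bounds the value of the best possible trade by a convex function of the pre-trade weights. It is the source of the hardness.

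**Lemma 1.** *Let $\boldsymbol\xi\in\{\pm1\}^n$ and $\mathbf p=\mathbf 1-\kappa\boldsymbol\xi$. For $\tilde{\mathbf x},\mathbf x'\in\Delta(n)$, put $u=\boldsymbol\xi^\top\tilde{\mathbf x}$ and $u'=\boldsymbol\xi^\top\mathbf x'$. Then*

$$(1-\gamma\|\mathbf x'-\tilde{\mathbf x}\|)\,\mathbf p^\top\mathbf x'\le(1-\gamma\rho)\Big[(1+\nu(\rho-u))^2-\nu^2(\rho-u+2u')^2\Big].$$

*Equality holds if $\xi_i(\tilde x_i-x'_i)\ge0$ for all $i$.*

*Proof.* The bracket factors as $(1-\kappa u')(1+\kappa(\rho-u+u'))$. The right side therefore equals $(1-\gamma(u-u'))\,\mathbf p^\top\mathbf x'$. Finally, $\|\mathbf x'-\tilde{\mathbf x}\|\ge u-u'$, with equality under the sign condition. □

### 3.2 Selection Instances

A *selection instance* has $k$ groups. Each group $q$ has a set of at most $s$ variables and a nonempty list $J_q$ of *options*, which are $\pm1$ assignments to those variables. Each variable belongs to at most $D$ groups. There are $N$ options in total, and the lists are regarded as disjoint.

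A *selection* picks one option from each group. A variable is *in conflict* if two selected options disagree on it. The instance is *consistent* if some selection has no conflict. It is *$\delta$-inconsistent* if every selection has at least $\delta sk$ variables in conflict.

For a variable $v$, let $\boldsymbol\phi_v\in\{0,\pm1\}^N$ list the value that each option gives to $v$, with 0 if it gives none. For $\mathbf Y\in\mathbb R^N_{\ge0}$, let $Y_v^\pm$ be the total mass of the options giving $v$ the value $\pm1$. Define

$$Q(\mathbf Y)=\sum_q\Big(\sum_{j\in J_q}Y_j\Big)^2,\qquad\Phi(\mathbf Y)=Q(\mathbf Y)+\frac4{sD}\sum_vY_v^+Y_v^- .$$

The uniform distribution on a conflict-free selection has $\Phi=1/k$.

**Lemma 2.** *If the instance is $\delta$-inconsistent, then $\Phi(\mathbf Y)\ge(1+\theta)/k$ for all $\mathbf Y\in\Delta(N)$, where $\theta=\delta/(8D)$.*

### 3.3 The Market

Greedily color the variables with $sD$ colors so that no group contains two variables of the same color. Let $L$ be a large even integer and let $\eta=2/L$. The assets are the triples $i=(j,l_1,l_2)\in[N]\times[L]\times[L]$, and those with first coordinate $j$ form *block* $j$. The *active index* is $l_1$ in odd rounds and $l_2$ in even rounds. Each round uses fresh randomness, as follows.

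**Step 1: a direction.** Draw a uniformly random color class $U$ and independent uniform signs $\sigma_v,\sigma_q$. Define $\mathbf d\in\{0,\pm1\}^N$ in one of three modes.

- Mode I, with probability $\frac12$: $\mathbf d=\sum_{v\in U}\sigma_v\boldsymbol\phi_v$.
- Mode II, with probability $\frac14$: $\mathbf d=\sum_{v\in U}\sigma_v|\boldsymbol\phi_v|$.
- Mode III, with probability $\frac14$: $d_j=\sigma_q$ for $j\in J_q$.

Put $\mathbf e=\eta\mathbf d$. In mode I set $(\mathbf a,\mathbf b)=(\mathbf 0,\kappa\mathbf e)$, and otherwise set $(\mathbf a,\mathbf b)=(-\kappa\mathbf e,\mathbf 0)$. In every mode, $\mathbf b-\mathbf a=\kappa\mathbf e$.

**Step 2: signs.** Independently for each block $j$, draw a uniformly random subset of $[L]$ of size $L/2+d_j$. Set $\xi_i=+1$ if the active index of $i$ lies in this subset, and $\xi_i=-1$ otherwise. The mean of $\boldsymbol\xi$ over block $j$ is $e_j$.

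**Step 3: returns.** For $i$ in block $j$, set

$$g_i=1+b_j+\rho_j(\xi_i-e_j),\qquad\rho_j=\frac{\rho(1+b_j)+e_j(1-b_j)}{1-e_j^2}.$$

With $\mathbf p_t=\mathbf 1-\kappa\boldsymbol\xi_t$ and $\mathbf p_0=\mathbf 1$, the return vector is

$$\mathbf r_t=\mathbf g_t\otimes\mathbf p_{t-1}.$$

Given the instance and $L$, each round can be sampled in expected polynomial time, and the returns are rationals with $O(\log L)$ bits.

**Theorem 1.** *There is a constant $K_C$ with the following property. Let $\delta\in(0,1]$, $L=2\lceil K_CD/\delta\rceil$ and $\theta=\delta/(8D)$, and define*

$$\varepsilon=\frac{\kappa^2\eta^2\theta}{32k},\qquad\lambda=\log(1-\gamma\rho)-\frac{\kappa^2\eta^2}{4k}\Big(1+\frac{3\theta}4\Big).$$

*The market has $n=L^2N$ assets and returns in $[1-3C,1+3C]$. For every $T$:*

1. *If the instance is consistent, some $\mathbf x^*$ has $\mathbb E\log W_T(\mathbf x^*)\ge(\lambda+4\varepsilon)T-\frac14$.*
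2. *If the instance is $\delta$-inconsistent, every non-anticipating strategy has $\mathbb E\log W_T\le\lambda T+\frac14$. This holds regardless of its running time, and even if it knows the instance.*

*Proof Sketch.* Measure holdings at the prices $\mathbf p_t$. Dropping the negative square in Lemma 1 removes the investor's next trade from the bound. Her growth in each round is then at most a fixed function of her current weights. The large shocks $\rho\boldsymbol\xi$ make uneven weights within a block unprofitable. On block masses $\mathbf Y$, the function equals $\log(1-\gamma\rho)-\frac{\kappa^2\eta^2}4\Phi(\mathbf Y)$ up to third order in $\eta$. The choice of $\rho_j$ makes the dropped square negligible for the constant rebalanced portfolio given by a conflict-free selection. Section 6 gives the full proof. □

## 4 Lower Bounds on Running Time

**Theorem 2.** *Fix a rational $C\in(0,\frac1{10}]$, and restrict returns to $[1-3C,1+3C]$. Let $\beta>0$ and $0<\alpha<1$.*

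*(a) Unless NP = RP, no algorithm running in time $\mathrm{poly}(n,T)$ has regret $\mathrm{poly}(n)T^{1-\beta}$.*

*(b) Under Assumption 1, no algorithm running in time $2^{O(n^\alpha)}\mathrm{poly}(T)$ has that regret, and no regret scheme runs in time $n^{O(\varepsilon^{-\alpha})}$.*

*(c) Unless Clique has a randomized fixed-parameter algorithm, no regret scheme runs in time $f(\varepsilon)\,\mathrm{poly}(n)$ for a computable $f$.*

*Proof Sketch.* Run the algorithm on the market of Theorem 1 and compare its growth rate with $\lambda$. Parts (a) and (b) take the instance from a short PCP, and part (c) takes it from a graph. Section 7 gives the details. □

**Corollary 2.1.** *In the setting of Theorem 2 and under Assumption 1, no polynomial-time algorithm has regret $O\big(T(\log n/\log T)^{1+\beta}\big)$ for all $T\ge n$.*

## 5 A Nearly Matching Algorithm

Now let $C\le\frac12$ and $\mathbf r_t\in[1/R,R]^n$ for a fixed $R>1$. For a return vector $\mathbf r$ and a vector $\mathbf v\in\mathbb R^n$, define

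$$G(\mathbf v,\mu)=\sum_iv_i(r_i-\mu)_+,\qquad\|\mathbf v\|_{\mathbf r}=\max_\tau\Big|\sum_{i:r_i>\tau}v_i\Big| .$$

Holding $\mathbf x$ for one round and then rebalancing to $\mathbf x$ multiplies wealth by

$$w(\mathbf x)=\mathbf r^\top\mathbf x-C\,G(\mathbf x,\mathbf r^\top\mathbf x).$$

Since $\mathbf r^\top\mathbf x-G(\mathbf x,\mathbf r^\top\mathbf x)=\sum_ix_i\min(r_i,\mathbf r^\top\mathbf x)$, we have $w(\mathbf x)\in[1/R,R]$.

Replacing the comparator by a sample of $k$ of its assets bounds the loss per round by $O(1/\sqrt k)$. To do better, we use the sample only as an *anchor* $\mathbf z\in\Delta(n)$ for a concave minorant of $w$:

$$\hat w^{\mathbf z}(\mathbf x)=\mathbf r^\top\mathbf x-C\Big[G(\mathbf z,\mathbf r^\top\mathbf x)+G(\mathbf x-\mathbf z,\mathbf r^\top\mathbf z)+R\|\mathbf x-\mathbf z\|_{\mathbf r}^2\Big].$$

**Lemma 3.** *On $\Delta(n)$, the function $\hat w^{\mathbf z}$ is concave, has supergradients of $\ell_\infty$ norm at most $3R$, and satisfies*

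$$0\le w(\mathbf x)-\hat w^{\mathbf z}(\mathbf x)\le2CR\|\mathbf x-\mathbf z\|_{\mathbf r}^2 .$$

Let $\Lambda$ equal $\log$ on $[1/R,\infty)$, extended to the left by its tangent at $1/R$. It is concave, increasing and $R$-Lipschitz. We write $w_t,\hat w^{\mathbf z}_t$ for the functions built from $\mathbf r_t$.

**Algorithm 1** Anchored Exponentiated Gradient

```
Input: integer k ≥ 1, horizon T
Let Z be the set of portfolios whose entries are multiples of 1/k
for each z in Z do
    Run exponentiated gradient on the rewards Λ(ŵ_t^z(x)), giving iterates x_t^z
end for
Run Shrinking Dartboard over Z, where expert z earns log w_t(x_t^z)
In round t, play x_t^z for the currently chosen expert z
```

**Theorem 3.** *For $C\le\frac12$ and returns in $[1/R,R]$, Algorithm 1 uses $O(n^{k+1})$ operations per round and has regret at most*

$$\frac{2CR^2T}k+O_R\big(\sqrt{kT\log n}\big).$$

*Proof Sketch.* For an anchor sampled from the comparator, the error in Lemma 3 is governed by a squared Kolmogorov distance, whose mean is at most $1/k$. Both levels of the algorithm move slowly, so their additional fees are of lower order. Section 8 gives the details. □

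**Corollary 3.1.** *In the setting of Theorem 3, there is a regret scheme running in time $n^{O(1/\varepsilon)}$. There is also a polynomial-time algorithm with regret $O(T\log n/\log T)$ for all $T\ge n$.*

## References

Angelos Assos, Anand Brahmbhatt, and Elad Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

Siddharth Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

Eli Ben-Sasson and Madhu Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. *COLT*, 1997.

Immanuel Bomze and Etienne de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24, 2002.

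William Brown and Yikai Zhang. Online portfolio selection with adversarial transaction costs. Manuscript, n.d.

Thomas Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

Jakša Cvitanić and Ioannis Karatzas. Hedging and portfolio optimization under transaction costs: a martingale approach. *Mathematical Finance*, 6(2), 1996.

Puja Das, Nicholas Johnson, and Arindam Banerjee. Online lazy updates for portfolio selection with transaction costs. *AAAI*, 2013.

Irit Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

Uriel Feige, Shafi Goldwasser, László Lovász, Shmuel Safra, and Mario Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.

Sascha Geulen, Berthold Vöcking, and Melanie Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

Elad Hazan. Introduction to online convex optimization. arXiv:1909.05207, 2019.

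Adam Kalai and Santosh Vempala. Efficient algorithms for universal portfolios. *JMLR*, 3, 2002.

Madhumita Kundu, Fahad Panolan, Saket Saurabh, Jie Xue, and Meirav Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

Bin Li and Steven Hoi. Online portfolio selection: A survey. arXiv:1212.2129, 2012.

Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

MIT Hardness Group. ETH is dead, long live SH. arXiv:2611.02650, 2026.

Theodore Motzkin and Ernst Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

Christos Papadimitriou and Mihalis Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43(3), 1991.

Guy Uziel and Ran El-Yaniv. Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788, 2016.

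Edoardo Vittori et al. Dealing with transaction costs in portfolio optimization: online gradient descent with momentum. *ICAIF*, 2020.

## 6 Proofs for Section 3

In this section, constants in $O(\cdot)$ depend only on $C$, and $\eta$ is below a threshold depending only on $C$.

### 6.1 Proof of Lemma 2

Let $M_q=\sum_{j\in J_q}Y_j$, so that $Q(\mathbf Y)=\frac1k+\sum_q(M_q-\frac1k)^2$. Call a group *light* if $M_q<\frac1{2k}$, and *heavy* otherwise. If at least $\delta k/2$ groups are light, then $Q(\mathbf Y)\ge\frac1k+\frac\delta{8k}$ and we are done.

Otherwise, at most $\delta sk/2$ variables belong to light groups. From each heavy group independently, select option $j$ with probability $Y_j/M_q\le2kY_j$. Select arbitrarily from the light groups. In every outcome, at least $\delta sk/2$ variables are in conflict between two heavy groups. A given variable $v$ is in such a conflict with probability at most $4k^2Y_v^+Y_v^-$. Hence $\sum_vY_v^+Y_v^-\ge\delta s/(8k)$, which gives $\Phi(\mathbf Y)\ge\frac1k+\frac\delta{2Dk}$. □

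### 6.2 Properties of One Round

**Range of returns.** We have $g_i=1+\rho\xi_i+O(\eta)$, $\rho=4\gamma\le\frac15$ and $\kappa\le1.02\gamma$. The entries of $\mathbf p_{t-1}$ lie in $[1-\kappa,1+\kappa]$. Thus $|r_{t,i}-1-4\gamma\xi_{t,i}|\le1.23\gamma+O(\eta)$, and for small $\eta$,

$$C\le\xi_{t,i}(r_{t,i}-1)\le3C.\tag{2}$$

**Block means.** Define $h_i=g_i(1+\nu(\rho-\xi_i))$. Over block $j$, the mean of $g_i$ is $1+b_j$, and the mean of $g_i\xi_i$ is

$$(1+b_j)e_j+\rho_j(1-e_j^2)=\rho(1+b_j)+2e_j .$$

So the mean of $h_i$ is $1+b_j-\kappa e_j=1+a_j$. Every function of a sign is affine, so

$$h_i=1+a_j+\rho'_j(\xi_i-e_j)$$

for some $\rho_j'$. At $\eta=0$, the slopes of $g_i$ and $h_i$ are $\rho$ and $\rho'=\rho-\nu(1-\rho^2)$. Therefore $\rho_j=\rho+O(\eta)$ and $\rho_j'=\rho'+O(\eta)$. Also

$$\nu(1-\rho^2)=\frac{\gamma(1-16\gamma^2)}{2(1-4\gamma^2)}\le\frac\rho8,$$

so $\frac78\rho\le\rho'\le\rho$.

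**Second moments.** In each mode, $\mathbf d$ is symmetric. In modes I, II and III respectively, $\mathbb E(\mathbf d^\top\mathbf Y)^2$ equals

$$\frac1{sD}\sum_v(Y_v^+-Y_v^-)^2,\qquad\frac1{sD}\sum_v(Y_v^++Y_v^-)^2,\qquad Q(\mathbf Y).\tag{3}$$

For any $\mathbf z\in\mathbb R^N$, put $M_q=\sum_{j\in J_q}|z_j|$. By Cauchy–Schwarz,

$$\sum_v\Big(\sum_{q\ni v}M_q\Big)^2\le D\sum_v\sum_{q\ni v}M_q^2\le sD\sum_qM_q^2 .$$

So in each mode,

$$\mathbb E(\mathbf d^\top\mathbf z)^2\le Q(|\mathbf z|).\tag{4}$$

**The growth function.** For $\mathbf Y\in\Delta(N)$, define

$$\psi(\mathbf Y)=\mathbb E\big[2\log(1+\mathbf a^\top\mathbf Y)-\log(1+\mathbf b^\top\mathbf Y)\big].$$

Expand each logarithm to second order. The linear terms have mean zero. The quadratic terms give $\frac12\mathbb E(\mathbf b^\top\mathbf Y)^2-\mathbb E(\mathbf a^\top\mathbf Y)^2$, which equals $-\frac{\kappa^2\eta^2}4\Phi(\mathbf Y)$ by (3) and the mode probabilities. Since $|\mathbf d^\top\mathbf Y|\le1$, the remainder is $O(\eta^3)Q(\mathbf Y)$ by (4). As $Q\le\Phi$, we obtain

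$$\psi(\mathbf Y)=-\frac{\kappa^2\eta^2}4(1+O(\eta))\,\Phi(\mathbf Y).\tag{5}$$

**Lemma 4.** *Let $\mathbf y\in\Delta(n)$ be fixed, with block masses $\mathbf Y$. Then*

$$\mathbb E\big[2\log(\mathbf h^\top\mathbf y)-\log(\mathbf g^\top\mathbf y)\big]\le\psi(\mathbf Y).$$

*Proof.* Condition on the mode and on $\mathbf d$. Put $A=1+\mathbf a^\top\mathbf Y$ and $B=1+\mathbf b^\top\mathbf Y$. The sums $\zeta_j=\sum_{i\in\text{block }j}y_i(\xi_i-e_j)$ are independent with mean zero, and

$$\mathbf h^\top\mathbf y=A+\sum_j\rho'_j\zeta_j,\qquad\mathbf g^\top\mathbf y=B+\sum_j\rho_j\zeta_j .$$

From $z-\log(1+z)=\int_0^z\frac{\tau}{1+\tau}\,d\tau$ we get, for $z>-1$,

$$\frac{z^2}{2\max(1,1+z)}\le z-\log(1+z)\le\frac{z^2}{2\min(1,1+z)} .$$

Let $h_{\max}\le1+\rho+O(\eta)$ be the largest possible entry of $\mathbf h$, and let $g_{\min}\ge1-\rho-O(\eta)$ be the smallest possible entry of $\mathbf g$. Then the conditional expectation is at most

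$$2\log A-\log B+\sum_j\mathrm{Var}(\zeta_j)\Big[\frac{\rho_j^2}{2Bg_{\min}}-\frac{\rho_j'^2}{Ah_{\max}}\Big].$$

Each bracket is at most

$$\rho^2\Big[\frac1{2(1-\rho)}-\frac{49/64}{1+\rho}\Big]+O(\eta)\le\rho^2(0.625-0.638)+O(\eta),$$

which is negative for small $\eta$. Averaging over the mode and $\mathbf d$ completes the proof. □

### 6.3 Proof of Theorem 1

The range of returns follows from (2). For any strategy, append the portfolio $\mathbf x_{T+1}=\mathbf x_T$ and define

$$F_t=(\mathbf r_t^\top\mathbf x_t)(1-c_{t+1})\frac{\mathbf p_t^\top\mathbf x_{t+1}}{\mathbf p_{t-1}^\top\mathbf x_t}.$$

The product of the $F_t$ is $W_T\,(1-c_{T+1})(\mathbf p_T^\top\mathbf x_{T+1})/(1-c_1)$. Hence

$$\Big|\log W_T-\sum_{t=1}^T\log F_t\Big|\le-\log(1-C)-\log(1-\kappa)<\frac14.\tag{6}$$

Fix a round $t$ and let $\mathbf y=\mathbf p_{t-1}\otimes\mathbf x_t/(\mathbf p_{t-1}^\top\mathbf x_t)$, with block masses $\mathbf Y$. This vector is independent of the fresh randomness of round $t$. Put $u=\boldsymbol\xi_t^\top\tilde{\mathbf x}_t$ and $u'=\boldsymbol\xi_t^\top\mathbf x_{t+1}$. Then

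$$\frac{\mathbf r_t^\top\mathbf x_t}{\mathbf p_{t-1}^\top\mathbf x_t}=\mathbf g^\top\mathbf y,\qquad\tilde{\mathbf x}_t=\frac{\mathbf g\otimes\mathbf y}{\mathbf g^\top\mathbf y},\qquad1+\nu(\rho-u)=\frac{\mathbf h^\top\mathbf y}{\mathbf g^\top\mathbf y}.$$

Lemma 1 now gives

$$F_t\le(1-\gamma\rho)\frac{(\mathbf h^\top\mathbf y)^2}{\mathbf g^\top\mathbf y}(1-\omega^2),\qquad\omega=\nu(\rho-u+2u')\frac{\mathbf g^\top\mathbf y}{\mathbf h^\top\mathbf y}.\tag{7}$$

**Inconsistent instances.** Drop $\omega^2$ from (7). The resulting bound does not involve $\mathbf x_{t+1}$. Condition on the past and on the strategy's random choices so far. Lemma 4, equation (5) and Lemma 2 give

$$\mathbb E\log F_t\le\log(1-\gamma\rho)-\frac{\kappa^2\eta^2}{4k}(1-O(\eta))(1+\theta).\tag{8}$$

**Consistent instances.** Let $\mathbf X$ be uniform on a conflict-free selection. Let $\mathbf x^*$ spread the mass $X_j$ evenly over block $j$, and play $\mathbf x^*$ in every round. Write $\mathbf e^-$ for the previous round's $\mathbf e$, with $\mathbf e^-=\mathbf 0$ when $t=1$.

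Within a block, $\mathbf p_{t-1}$ depends only on the index that is inactive in round $t$. So $\mathbf y$ gives equal mass to all values of the active index in each block, and

$$\mathbf g^\top\mathbf y=1+\mathbf b^\top\mathbf Y,\qquad\mathbf h^\top\mathbf y=1+\mathbf a^\top\mathbf Y,\qquad Y_j=X_j\frac{1-\kappa e_j^-}{1-\kappa\,\mathbf X^\top\mathbf e^-}.$$

In particular, $Y_j=(1+O(\eta))X_j$ and $\mathbf Y$ has no conflicts. Hence

$$\Phi(\mathbf Y)=\frac{1+O(\eta)}k,\qquad Q(|\mathbf X-\mathbf Y|)=\frac{O(\eta^2)}k .$$

Next, $\mathbf r_t^\top\mathbf x^*=(1+\mathbf b^\top\mathbf Y)(1-\kappa\,\mathbf X^\top\mathbf e^-)=1+O(\eta)$. By (2), $r_{t,i}-\mathbf r_t^\top\mathbf x^*$ has the sign $\xi_{t,i}$. The sign condition of Lemma 1 therefore holds, and (7) is an equality.

It remains to bound $\omega$. We have $u'=\mathbf e^\top\mathbf X$ and

$$\nu(\rho-u)=\frac{1+\mathbf a^\top\mathbf Y}{1+\mathbf b^\top\mathbf Y}-1=-\frac{\kappa\,\mathbf e^\top\mathbf Y}{1+\mathbf b^\top\mathbf Y}.$$

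It follows that

$$\omega=\kappa\eta\,\frac{\mathbf d^\top(\mathbf X-\mathbf Y)+(\mathbf b^\top\mathbf Y)(\mathbf d^\top\mathbf X)}{1+\mathbf a^\top\mathbf Y}.$$

Thus $|\omega|=O(\eta^2)$ always. Since $|\mathbf b^\top\mathbf Y|\le\kappa\eta$, inequality (4) gives $\mathbb E\,\omega^2=O(\eta^4/k)$. Using $\log(1-\omega^2)\ge-2\omega^2$ and (5), we conclude that

$$\mathbb E\log F_t\ge\log(1-\gamma\rho)-\frac{\kappa^2\eta^2}{4k}(1+O(\eta)).\tag{9}$$

**Choice of constants.** Take $K_C$ large enough that $\eta$ is below all the thresholds above, and that the $O(\eta)$ terms in (8) and (9) are at most $\theta/8$. Since $(1-\theta/8)(1+\theta)\ge1+3\theta/4$, the right side of (8) is at most $\lambda$. The right side of (9) is at least $\lambda+\kappa^2\eta^2\theta/(8k)=\lambda+4\varepsilon$. Sum over $t$ and apply (6). □

## 7 Proofs for Section 4

### 7.1 Proof of Theorem 2

**From regret to a decision.** Suppose an algorithm has regret at most $\varepsilon T$ at a horizon $T\ge1/\varepsilon$, with $n$ and $\varepsilon$ as in Theorem 1. The market does not react to the algorithm, so the regret bound can be averaged over it. The mean of $T^{-1}\log W_T$ is then at least $\lambda+\frac{11}4\varepsilon$ for a consistent instance. It is at most $\lambda+\frac14\varepsilon$ for a $\delta$-inconsistent one. This random variable lies in $[-1,1]$. By Hoeffding's inequality, $O(\varepsilon^{-2})$ independent simulations distinguish the two cases with bounded error.

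**Instances from 3-SAT.** We use the following theorem [Dinur, 2007, Ben-Sasson and Sudan, 2008], in the bounded-occurrence form given by the reduction of Papadimitriou and Yannakakis [1991]. There are constants $D$ and $\delta_0>0$, and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $k\le m\,\mathrm{polylog}\,m$ clauses, with three properties:

- Each variable of the output occurs in at most $D$ clauses.
- Satisfiable formulas are mapped to satisfiable formulas.
- If the input is unsatisfiable, every assignment violates at least $\delta_0k$ clauses of the output.

Make one group for each output clause, with its satisfying assignments as options. Then $s=3$ and $N\le7k$, and a satisfiable formula gives a consistent instance.

Given any selection, assign to each variable not in conflict its selected value, and assign the others arbitrarily. Every violated clause contains a variable in conflict. So an unsatisfiable input forces at least $\delta_0k/D$ variables into conflict, and the instance is $\delta_0/(3D)$-inconsistent. Theorem 1 now gives $n=O(k)$ and $\varepsilon=\Theta(1/k)$.

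**Part (a).** Regret $\mathrm{poly}(n)T^{1-\beta}$ is at most $\varepsilon T$ for some $T\ge1/\varepsilon$ that is polynomial in $k$. A polynomial running time would put 3-SAT in BPP, and NP ⊆ BPP implies NP = RP.

**Part (b).** Use the same $T$, or the horizon chosen by the scheme. Either running time in the statement would decide 3-SAT in time $2^{O(k^\alpha\log k)}$. This is $2^{O(m^{\alpha'})}$ for any $\alpha'\in(\alpha,1)$, contradicting Assumption 1.

**Part (c).** Suppose we seek a clique of size $\ell\ge3$ in a graph with at least one edge. Add isolated vertices so that the number $H$ of vertices is a power of two. Encode the vertices by the rows of an $H\times H$ Hadamard matrix. Distinct rows differ in $H/2$ entries.

Give each of the $\ell$ clique positions $H$ variables. For each pair of positions, make a group on their $2H$ variables, whose options encode the ordered pairs of adjacent vertices. Then $k=\binom\ell2$, $s=2H$, $D=\ell-1$ and $N\le kH^2$.

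A clique gives a conflict-free selection. If there is no clique, every selection assigns two different vertices to some position, which puts $H/2$ variables in conflict. The instance is then $\frac1{4k}$-inconsistent. In Theorem 1, $n=\mathrm{poly}(\ell,H)$ and $\varepsilon$ depends only on $\ell$. A scheme running in time $f(\varepsilon)\,\mathrm{poly}(n)$ would therefore give a randomized fixed-parameter algorithm for Clique. □

### 7.2 Proof of Corollary 2.1

Suppose the regret is at most $KT(\log n/\log T)^{1+\beta}$. Given $\varepsilon$, take $T=n^j$ with

$$j=\big\lceil(K/\varepsilon)^{1/(1+\beta)}\big\rceil+\lceil\log_2(1/\varepsilon)\rceil .$$

Then $T\ge1/\varepsilon$, the regret is at most $\varepsilon T$, and the running time is $n^{O(\varepsilon^{-1/(1+\beta)})}$. This contradicts Theorem 2(b). □

## 8 Proofs for Section 5

### 8.1 Proof of Lemma 3

Consider the three terms in the bracket defining $\hat w^{\mathbf z}$. The first is convex in $\mathbf x$ because $\mathbf z\ge0$. The second is affine, and the third is a multiple of the square of a seminorm. Hence $\hat w^{\mathbf z}$ is concave. Since $\|\mathbf x-\mathbf z\|_{\mathbf r}\le1$, the three terms have subgradients of $\ell_\infty$ norm at most $R$, $R$ and $2R$. This gives the bound $R+4CR\le3R$.

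Put $\mathbf v=\mathbf x-\mathbf z$. For $\mu\in[0,R]$,

$$G(\mathbf v,\mu)=\int_\mu^R\sum_{i:r_i>\tau}v_i\,d\tau .$$

So $G(\mathbf v,\cdot)$ is $\|\mathbf v\|_{\mathbf r}$-Lipschitz, and $|\mathbf r^\top\mathbf v|=|G(\mathbf v,0)|\le R\|\mathbf v\|_{\mathbf r}$. Therefore

$$|G(\mathbf v,\mathbf r^\top\mathbf x)-G(\mathbf v,\mathbf r^\top\mathbf z)|\le R\|\mathbf v\|_{\mathbf r}^2 .$$

By linearity of $G$ in its first argument,

$$w(\mathbf x)-\hat w^{\mathbf z}(\mathbf x)=C\big[G(\mathbf v,\mathbf r^\top\mathbf z)-G(\mathbf v,\mathbf r^\top\mathbf x)+R\|\mathbf v\|_{\mathbf r}^2\big],$$

and the claim follows. □

### 8.2 Proof of Theorem 3

Constants here may depend on $R$. We may assume $T\ge k\log n$, since the regret is always $O(T)$. We use three known facts.

1. For concave rewards on $\Delta(n)$ whose supergradients have $\ell_\infty$ norm at most $B$, exponentiated gradient with step size $B^{-1}\sqrt{\log n/T}$ has regret $O(B\sqrt{T\log n})$ [Hazan, 2019]. Its multiplicative update moves by $O(\sqrt{\log n/T})$ in $\ell_1$ in each round.
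2. For $S$ experts with bounded rewards fixed in advance and $T\ge\log S$, Shrinking Dartboard has expected regret $O(\sqrt{T\log S})$ and makes $O(\sqrt{T\log S})$ switches in expectation. It uses $O(S)$ operations per round [Geulen et al., 2010].
3. The Kolmogorov distance between a distribution on $\mathbb R$ and its empirical version from $k$ independent samples exceeds $\tau$ with probability at most $2e^{-2k\tau^2}$ [Massart, 1990]. Its square therefore has mean at most $1/k$.

Let $\mathbf x^*$ be the comparator. Draw $k$ assets independently from $\mathbf x^*$, and let $\mathbf z\in Z$ be their empirical distribution. Then $\|\mathbf x^*-\mathbf z\|_{\mathbf r_t}$ is the Kolmogorov distance between the law of $r_{t,i}$ under $i\sim\mathbf x^*$ and its empirical version. By Fact 3, some $\mathbf z\in Z$ satisfies

$$\sum_t\|\mathbf x^*-\mathbf z\|_{\mathbf r_t}^2\le T/k .$$

For this anchor, the rewards $\Lambda\circ\hat w_t^{\mathbf z}$ are concave, with supergradients bounded by $3R^2$. They are at most $\Lambda\circ w_t=\log w_t$. Fact 1, Lemma 3 and the Lipschitz property of $\Lambda$ give

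$$\sum_t\log w_t(\mathbf x_t^{\mathbf z})\ge\sum_t\Lambda(\hat w_t^{\mathbf z}(\mathbf x^*))-O(\sqrt{T\log n})\ge\sum_t\log w_t(\mathbf x^*)-\frac{2CR^2T}k-O(\sqrt{T\log n}).$$

There are at most $n^k$ anchors, and their rewards are determined by the returns alone. By Facts 1 and 2, the portfolios $\mathbf x_t$ actually played satisfy

$$\mathbb E\sum_t\log w_t(\mathbf x_t)\ge\sum_t\log w_t(\mathbf x_t^{\mathbf z})-O(\sqrt{kT\log n}),\qquad\mathbb E\sum_t\|\mathbf x_{t+1}-\mathbf x_t\|=O(\sqrt{kT\log n}).$$

The function $\log(1-c)$ is 2-Lipschitz on $[0,\frac12]$, and $\|\mathbf x_{t+1}-\tilde{\mathbf x}_t\|\le\|\mathbf x_t-\tilde{\mathbf x}_t\|+\|\mathbf x_{t+1}-\mathbf x_t\|$. Hence

$$\log W_T\ge\sum_t\log w_t(\mathbf x_t)-C\sum_t\|\mathbf x_{t+1}-\mathbf x_t\|-\log2 .$$

Also $\log W_T(\mathbf x^*)\le\sum_t\log w_t(\mathbf x^*)+\log2$. Combining these inequalities gives the regret bound. After sorting $\mathbf r_t$ once, each anchor needs $O(n)$ operations per round. □

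### 8.3 Proof of Corollary 3.1

For the scheme, take $k=\lceil2R^2/\varepsilon\rceil$, and let $T$ be a sufficiently large constant multiple of $k\varepsilon^{-2}\log n$. Each of the two terms in Theorem 3 is then at most $\varepsilon T/2$, and the total time is $n^{O(1/\varepsilon)}$.

For the second claim, take $k=\lceil\log T/\log n\rceil$. Each round costs $O(n^2T)$ operations. The regret is $O(T\log n/\log T+\sqrt{T\log T})$, which is $O(T\log n/\log T)$. □
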